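# Reward-Based Learning in Gaussian Networks: A Local Rule Reproduces Backpropagation in Distribution with a Width-Independent Number of Trials

Claude

*Autonomous unpublished manuscript*

A reward is a single number, whereas backpropagation sends a separate error signal to every neuron. Local reward-based rules are therefore expected to fall behind as networks get wider. Here, we show that this need not happen in deep nonlinear and recurrent networks with dense Gaussian initial weights and quadratic error, even when hidden representations are learned. We construct a rule that uses perturbations, Hebbian weight changes, private noise, and one broadcast error value per trial. It has no backward connections, but it follows a common schedule, and each neuron stores its entries of up to $2K$ population patterns. With noise-free error values, the activities of all neurons during learning have exactly the same joint distribution as under backpropagation. At fixed depth and number of outputs, $n$ gradient steps on sequences of $T$ time bins take $O(nTK)$ trials, with $K\le 3nT$ at every width. The rule draws the unknown part of the error signal at random and writes the draw into currently irrelevant weights. Approximate agreement persists under reward noise whose level does not depend on the width. In wide feedforward networks whose layers can pool their own activity, it also persists when credit is assigned by ordinary infinitesimal node perturbations.

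## I. INTRODUCTION

Animals often learn from feedback that says only how well an action turned out. Weight perturbation (WP) and node perturbation (NP) are the standard models of such learning [1,2]. They try out a random change of the weights or activities and retain it in proportion to the change in reward. On average they follow the gradient, but each trial reveals only one component of it. The resulting slowdown grows with the number of perturbed variables [3]. This is a main argument that large brains need a feedback pathway carrying neuron-specific errors [4].

Züge, Klos, and Memmesheimer showed that counting weights or nodes can mislead [5]. For a linear readout that learns a repeated, temporally extended task, the learning time is proportional to the number of outputs times the dimension of the input activity. Weights that read from inactive input directions are irrelevant and cost nothing. Their simulations of nonlinear networks raise the general question. Is the cost of learning from a scalar reward set by the dimension of the activity, even when hidden layers have to be trained?

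Existing results answer this only in part. In deep linear networks, the learning time of NP depends weakly on the hidden width [6]. Dimension-free descriptions of WP rest on a low effective Hessian rank or on the tangent kernel [7,8]. Other work confines perturbations to the space spanned by neuronal activity [9,10]. This captures the part of the backpropagated signal that passes through learned weights. It misses the part that passes through the random initial weights, which does not vanish in wide networks and points in a direction that the receiving neurons do not know.

We prove that this direction does not need to be found. As long as no activity has probed it, any other random direction is equally likely. Neurons can thus choose one themselves, and a Hebbian change of irrelevant weights can give their choice the required effect. The network then learns exactly as backpropagation would from different, equally distributed initial weights.

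We first define the networks and the admissible rules. We then state the rule, its exact agreement with backpropagation, and its cost. Next, we treat reward noise and a version based on ordinary NP. Last, we show that estimating the network's own gradient would require feedback that grows with the width. Proofs are in the appendixes.

## II. RESULTS

### A. Networks, tasks, and admissible rules

For $a,b\in\mathbb R^m$, we write $\langle a,b\rangle=m^{-1}\sum_i a_ib_i$ for the overlap and $\|a\|=\langle a,a\rangle^{1/2}$. The matrix $a\otimes b$ has entries $a_ib_j/m$, so that $(a\otimes b)c=a\langle b,c\rangle$.

The network has $L$ hidden layers of $m$ neurons and $M$ outputs. In time bins $t=1,\dots,T$,

$$
y^l_t=W^lr^{l-1}_t+J^lr^l_{t-1},\qquad r^l_t=\phi(y^l_t),\qquad z_{kt}=\langle w_k,r^L_t\rangle. \tag{1}
$$

Here, $r^0_t=x_t$ is the input, $r^l_0=0$, and $\phi$ is any differentiable function. The error of a trial with targets $z^*$ is $E=\frac1{2T}\sum_{k,t}(z_{kt}-z^*_{kt})^2$.

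We call $W^2,\dots,W^L$ and $J^1,\dots,J^L$ the *hidden matrices*. In a feedforward network, the $J^l$ are absent. In a *Gaussian initialization*, all weights are independent, with distribution $\mathcal N(0,1/m)$ in the hidden matrices and $\mathcal N(0,1)$ in $W^1$ and $w_k$.

Backpropagation computes

$$
e_{kt}=\frac{z_{kt}-z^*_{kt}}T,\qquad g^l_t=(W^{l+1})^{\mathsf T}\delta^{l+1}_t+(J^l)^{\mathsf T}\delta^l_{t+1},\qquad \delta^l_t=\phi'(y^l_t)\odot g^l_t. \tag{2}
$$

Here, $\delta^l_{T+1}=0$, and for $l=L$ the first term of $g^l_t$ is $\sum_ke_{kt}w_k$. The weights then change by

$$
\begin{aligned}
\Delta W^l&=-\eta\sum_t\delta^l_t\otimes r^{l-1}_t\quad(l\ge2),&\Delta J^l&=-\eta\sum_t\delta^l_t\otimes r^l_{t-1},\\
\Delta W^1&=-\eta\sum_t\delta^1_tx_t^{\mathsf T},&\Delta w_k&=-\eta\sum_te_{kt}r^L_t.
\end{aligned}\tag{3}
$$

This is gradient descent in the scaling where hidden representations change by a finite amount as $m\to\infty$ [11]. We consider $n$ steps. Each may have its own input and target sequence, fixed in advance.

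A computation is *backpropagation with accuracy $\epsilon$* if Eq. (3) holds exactly and each vector in Eqs. (1) and (2) is within $\epsilon$ of its right-hand side. For $z_t$ and $e_t$, we use the Euclidean norm.

An admissible rule consists of three kinds of operations.

1. **Neuronal computation.** A neuron stores numbers and updates them by elementary arithmetic, $\phi$, and $\phi'$. It may use its own summed input, private Gaussian noise, and the broadcast errors. All neurons of a hidden layer follow the same instructions. A vector whose $i$th entry is stored by neuron $i$ is a *pattern*.
2. **Hebbian step.** Each synapse of a matrix adds the product of a number stored by its presynaptic neuron and a number stored by its postsynaptic neuron. Synapses store only their weight.
3. **Trial.** The current input sequence is presented, and neurons may add stored values to their rates in chosen bins. The scalar $E$ is broadcast.

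Nothing travels backward along a synapse. The input weights and hidden matrices start from a Gaussian initialization. The readout starts at zero. Our rule first lets each neuron of layer $L$ draw its $M$ Gaussian readout weights and write them by Hebbian steps. The neuron keeps a copy and updates it along with the synapses.

### B. The learning rule

The rule is built from three measurements.

**Lemma 1.** *With noise-free error values, each of the following takes at most $4L+4$ trials, for any perturbation scale $\sigma\in(0,1]$.*

- *Transmission: the neurons postsynaptic to a matrix $W$ obtain $Wa$ for a pattern $a$.*
- *Overlap: all neurons obtain $\langle a,b\rangle$ for two patterns of one hidden layer.*
- *Output error: all neurons obtain $e_{kt}$.*

For an overlap, a temporary weight perturbation passes the value forward. The output neuron then perturbs its activity so that the value can be read from $E$ (Appendix A).

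Each hidden layer keeps two orthonormal lists of patterns, both initially empty: $V$ for rates and $U$ for error signals. We use the same letters for their spans, write $P_V$ for the orthogonal projector, and set $P_V^\perp=I-P_V$. For a hidden matrix, $V$ always refers to its presynaptic layer and $U$ to its postsynaptic layer. Fix a tolerance $\epsilon\ge0$.

**Storing a rate pattern $a$.** Compute $a_\perp=a-P_Va$. If $\|a_\perp\|\le\epsilon$, replace $a$ by $a-a_\perp$. Otherwise, append $v=a_\perp/\|a_\perp\|$ to $V$, and in each hidden matrix $W$ leaving the layer set

$$
W\leftarrow W-(P_UWv)\otimes v. \tag{4}
$$

**Storing an error pattern $b$.** Compute $b_\perp=b-P_Ub$. If $\|b_\perp\|\le\epsilon$, replace $b$ by $b-b_\perp$. Otherwise, append $u=b_\perp/\|b_\perp\|$ to $U$. Then, for each hidden matrix $W$ entering the layer, the presynaptic neurons draw independent standard Gaussian numbers $\zeta_j$. They compute $\zeta_\perp=\zeta-P_V\zeta$, store $\zeta$ as a rate pattern with tolerance zero, and the synapses set

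$$
W\leftarrow W+u\otimes\zeta_\perp. \tag{5}
$$

**One learning step.** Evaluate Eq. (1) by transmissions, storing each $r^l_t$ before it is used. Obtain the output errors. Evaluate Eq. (2), storing each $\delta^l_t$ before it is used and replacing every product $W^{\mathsf T}\delta$ by

$$
\sum_{v\in V}v\,\langle Wv,\delta\rangle. \tag{6}
$$

Finally, apply Eq. (3) by Hebbian steps.

Equation (5) is the essential step, and we call it *imprinting*. The direction $\zeta_\perp$ is orthogonal to all stored activity. The change is therefore irrelevant in the sense of Ref. [5]: it alters no response computed so far. It does create a pathway known to the presynaptic neurons. If they later shift their activity along $\zeta_\perp$, they move the next layer along the error direction $u$.

### C. Exact agreement with backpropagation

Let $K\ge1$ bound the lengths of all lists. One can always take $K\le\min(3nT,m)$.

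**Theorem 1.** *Assume noise-free error values. For every width $m$, there is a random set of initial weights, the virtual initialization, which is exactly a Gaussian initialization in distribution and has the following properties.*

*(a) The vectors computed by the rule are backpropagation with accuracy $\epsilon$ from the virtual initialization. For $\epsilon=0$, all rates, error signals, and outputs in all $n$ steps thus have the same joint distribution as under backpropagation. In this case, an unperturbed trial run before the update (3) produces the rates and outputs of that step.*

*(b) The rule uses at most*

$$
C\,nT\,(L^2K+M) \tag{7}
$$

*trials and $C(K+T+M)$ stored numbers per neuron, with a universal constant $C$.*

*(c) After learning, let $W$ be a hidden matrix of the actual network and $\widetilde W$ its counterpart in the virtual network. Let $\tilde r$ be a presynaptic rate vector of the virtual network on any fixed new input. Given the learning history and the virtual weights,*

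$$
\mathbb E\,\|(W-\widetilde W)\tilde r\|^2\le\frac Km\,\|\tilde r\|^2 .
$$

Part (c) says that the agreement extends to new inputs, up to a disturbance of relative size $\sqrt{K/m}$ per matrix product. The theorem needs no small learning rate, no linearization, and no stability of the dynamics. For comparison, measuring the gradient by perturbing each node in each bin takes about $nTLm$ trials.

To see why the theorem holds, consider a Gaussian matrix that has so far been applied only to vectors in $V$. For a new error direction $u$, the backpropagated signal has two parts. The part inside $V$ is fixed by the past, and Eq. (6) measures it with $K$ numbers. The part outside $V$ is still a fresh Gaussian vector, so the neurons may replace it by their own noise. Equation (5) gives the forward weights the matching structure. The original part remains in the synapses, but later activity overlaps with it only by chance, and Eq. (4) removes that overlap.

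### D. Low-dimensional activity

With a positive tolerance, the lists can be much shorter than $3nT$.

**Proposition 1.** *Let $0<\epsilon\le R$. Suppose that in every layer the rate vectors offered for storage have norm at most $R$ and lie within $\epsilon/4$ of a $d$-dimensional subspace. Suppose the same of the error vectors. Then one can take*

$$
K\le 2d\log_2(4R/\epsilon). \tag{8}
$$

The number of trials per step and time bin is then proportional to the dimension of activity and error signals, up to a logarithm. This is a nonlinear counterpart of the dependence on effective input dimension in Ref. [5]. Unlike the linear result, Eq. (7) retains a factor $T$.

### E. Reward noise

A noise-free real number can carry unlimited information. We now show that the rule does not depend on this.

Fix $K$ and $R\ge2$. A run is *within bounds* as long as, between operations, the following hold:

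- No list is longer than $K$.
- The rate and error vectors offered for storage, and the vectors $e_t$, have norm at most $R$.
- The maps $WP_V$ and $e\mapsto\sum_ke_kw_k$ have operator norm at most $R$.

For numerical stability, the storage operations now subtract the projection twice. They also apply the tolerance to noise patterns, and the rule stops if one is rejected.

**Theorem 2.** *Let $0<\epsilon\le1/4$ and $m\ge2K$. Suppose that each error value is corrupted by independent noise of magnitude at most*

$$
c\,\sigma^2\epsilon^3/(KR)^2. \tag{9}
$$

*Then there is a Gaussian virtual initialization such that, with probability at least $1-CLKe^{-cm}$, the run is backpropagation with accuracy $2\epsilon$ for as long as it is within bounds. The constants $c,C>0$ are universal, and Eq. (7) still bounds the number of trials.*

### F. Credit assignment by ordinary node perturbation

So far, the reward has also served to communicate overlaps. Suppose now that each layer can compute its own overlaps exactly, for example through a pooling interneuron. Credit can then be assigned across layers by ordinary NP.

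Consider a feedforward network with $|\phi'|\le1$. In each trial, neurons add the offsets $r^l_t-\phi(y^l_t)$, which have norm at most $\epsilon$, so that the stored rates are reproduced. For each $v\in V$, the rates of layer $l<L$ are perturbed by $\sigma v$ in bin $t$. Equation (6) is replaced by

$$
g^l_t=\sum_{v\in V}v\left(\lim_{\sigma\to0}\frac{E^{\rm pert}-E}{\sigma}+\nu\gamma_v\right), \tag{10}
$$

where the $\gamma_v$ are independent standard Gaussian variables and $\nu>0$ is the noise level. The errors $e_{kt}$ are measured in the same way, by perturbing the outputs. Bins are processed one at a time. To keep the schedule in step, one bit per storage operation announces whether a list has grown. This version uses $O(nT(LK+M))$ trials.

**Theorem 3.** *In this setting, let $p\in(0,1)$ and $\nu'=\nu\big[\sqrt{K+M}+\sqrt{2\ln(nTL/p)}\big]$. There is a Gaussian virtual initialization such that, with probability at least*

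$$
1-p-\frac{LR^L}{2\nu}\sqrt{\frac{nTK}{m}},
$$

*the run is backpropagation with accuracy $2R^2(\epsilon+\nu')$ for as long as it is within bounds.*

Here, increasing the width improves the guarantee. For a fixed learning problem, the condition on the bounds can be removed.

**Corollary.** *Let $\phi=\tanh$. Fix the architecture apart from $m$, the data, $n$, $\eta$, $\sigma$, and $\rho>0$. In the setting of Theorem 2 or Theorem 3, there are a tolerance and a positive noise level, both independent of $m$, with the following property. For all large $m$, with probability at least $1-\rho$, every rate vector and output of the run is within $\rho$ of exact backpropagation from the virtual initialization.*

### G. Comparison with gradient estimation

WP and NP estimate the gradient of the network in which they run. For that aim, a dependence on the width cannot be avoided.

**Proposition 2.** *Consider a feedforward network with $L\ge2$ at Gaussian initialization. Let $P^\perp$ project orthogonally to $r^1_1,\dots,r^1_T$. Let the first layer compute a pattern $a$ with $\|a\|\le1$ from its inputs, input weights, private noise, and an arbitrary $q$-bit message. For each $t$, with probability at least $1-p$,*

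$$
|\langle a,P^\perp g^1_t\rangle|\le\|\delta^2_t\|\sqrt{\frac{2\ln(2^{q+1}/p)}m}. \tag{11}
$$

*In contrast, $\mathbb E\big[\|P^\perp g^1_t\|^2\,\big|\,\delta^2_t\big]\ge(1-T/m)\|\delta^2_t\|^2$.*

For $T\le m/2$, a finite alignment with this part of the error signal thus requires of order $m$ bits. Our rule makes no attempt to achieve it. Its updates are biased estimates of the actual network's gradient and, for $\epsilon=0$, exact gradients of the virtual network. Alignment with the true gradient is therefore not a necessary condition for learning like backpropagation.

## III. DISCUSSION

In networks with dense Gaussian initial weights, one scalar per trial suffices to reproduce backpropagation in distribution, with a number of trials bounded independently of the width. For noise-free feedback and zero tolerance, any probabilistic statement about the activities and outputs of backpropagation during training also holds for the rule. This includes statements about learned representations. Under these assumptions, the size of a network alone does not prove that it needs neuron-specific feedback.

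A width-independent count could also be obtained by training only a small subnetwork. One then gets the behavior of the small network, and a closer match to the wide one requires a larger subnetwork and more trials. In Theorem 1, all neurons learn and the match is exact.

The construction starts from the distinction between relevant and irrelevant weights in Ref. [5]. There, random changes of irrelevant weights are a by-product of WP, harmless for one task and harmful for several. Here, a random change of irrelevant weights is what makes credit assignment possible, because it has rank one and the presynaptic neurons remember their factor.

Several ingredients are known. That the learned part of the backpropagated signal lies in the span of past activity was observed in Refs. [9,10], which also perturb within activity subspaces. Conditioning a Gaussian matrix on adaptively chosen products is the technique of Refs. [12,13]. Lu used deferred sampling to simulate dynamics on a random matrix without generating it [14]. Our step beyond this is to keep an existing matrix for the forward products, sample only the transposed ones, and reconcile the two by local plasticity. The determinant argument for Proposition 1 follows the analysis of greedy bases [15], and repeated orthogonalization is standard [16].

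Feedback alignment also lets forward weights adapt to random backward signals [17]. It needs a backward pathway, and its wide-network dynamics differ from those of backpropagation [18]. Weight mirrors and perturbation-trained feedback weights aim to measure the transposed weights [19,20], which our rule avoids.

The rule shows what is possible and is not a model of a known circuit. It requires a common schedule, many repetitions of each input, and precise neuronal memory of size proportional to $K$. Theorems 1 and 2 use the quadratic error to communicate overlaps. Theorem 3 avoids this but assumes pooling and infinitesimal perturbations. We have not treated noise in neurons or synapses, sparse connectivity, or sign constraints. The saving over exhaustive NP requires $K\ll m$, and we do not claim that Eq. (7) is optimal. It remains open whether imprinting can be combined with a simple trial-by-trial rule, and whether the factor $T$ can be removed as it is for linear networks.

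## IV. MATERIALS AND METHODS

All results are analytical. Constants $c,C>0$ are universal and may change from line to line. Matrix norms are operator norms. We use Gaussian and chi-square tail bounds, Pinsker's inequality, and the fact that an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries has norm at most 3 with probability at least $1-e^{-m/2}$ [21].

Only the Corollary uses the Master Theorem of Ref. [11], in the following form. Consider a fixed finite computation that starts from independent matrices of this kind and independent standard Gaussian vectors. It may multiply vectors by the matrices or their transposes. It may also apply coordinatewise pseudo-Lipschitz functions, whose parameters may be coordinate averages of such functions. (Pseudo-Lipschitz means that the local Lipschitz constant grows at most polynomially.) Then the coordinate average of any pseudo-Lipschitz function of the resulting vectors converges almost surely to a finite constant as $m\to\infty$.

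## APPENDIX A: MEASUREMENTS AND THEIR COST

### 1. Proof of Lemma 1

*Transmission.* Run one unperturbed trial and one in which the presynaptic layer adds $\sigma a$ to its rates in bin 1. For a feedforward matrix, including the input weights and the readout, the postsynaptic inputs in bin 1 differ by exactly $\sigma Wa$. For $J^l$, the inputs in bin 2 differ by $\sigma J^la$, since lower layers are unaffected. For $T=1$, the $J^l$ play no role and are omitted.

*Overlap.* Let $W$ be the feedforward matrix leaving the layer. Transmit $a$ through $W$ and through $W+\sigma\,\mathbf 1\otimes b$, and then undo the change. The difference gives every neuron of the next layer the value $s=\langle a,b\rangle$. Repeating this with the patterns $s\mathbf 1$ and $\mathbf 1$ brings $s$ to the first output neuron within $4L$ trials.

If that neuron adds $\sigma h$ in all bins, the error is $E(h)=E(0)+\sigma h\sum_te_{1t}+\sigma^2h^2/2$. Four more trials therefore broadcast

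$$
E(s+1)-E(s)-E(1)+E(0)=\sigma^2s. \tag{A1}
$$

*Output error.* Output neuron $k$ obtains $z_{kt}$ by transmission of the stored $r^L_t$. It also sees its value $z'_{kt}$ in an unperturbed trial. In two further trials, it adds $z_{kt}-z'_{kt}\pm\sigma$ in bin $t$. The two errors differ by $2\sigma e_{kt}$.

In all three cases, only the stated result is retained. ∎

### 2. Proof of Theorem 1(b)

Storing a rate pattern takes at most $K+1$ overlaps, plus one transmission and $K$ overlaps for each of at most two outgoing matrices. This is $3K+3$ measurements. Storing an error pattern takes at most $K+1+2(3K+3)$. Equation (1) takes two transmissions per layer and bin, and Eq. (6) takes at most $4K$ measurements. The total is at most $14K+12$ measurements per step, layer, and bin. Each of the $nTM$ output errors takes a bounded number of trials. Lemma 1 now gives Eq. (7).

A neuron stores its entries of the two lists, of the vectors of the current step, and of the readout. A list $U$ receives at most $nT$ patterns. A list $V$ receives at most $nT$ rate patterns and one noise pattern for each entry of at most two lists $U$. Hence $K\le3nT$. ∎

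### 3. Proof of Proposition 1

Suppose that $j>d$ rate vectors are accepted in one layer. Each has distance more than $\epsilon$ from the span of the earlier ones, so their Gram determinant exceeds $\epsilon^{2j}$.

The $d$ largest eigenvalues of their Gram matrix sum to at most $jR^2$. The others sum to at most $j\epsilon^2/16$, by the assumption on the subspace. The inequality of arithmetic and geometric means gives

$$
\epsilon^{2j}\le\Big(\frac{jR^2}d\Big)^d\Big(\frac{j\epsilon^2}{16(j-d)}\Big)^{j-d}\le2^jR^{2d}\Big(\frac\epsilon4\Big)^{2(j-d)}.
$$

Thus $j\le\frac23d\log_2(4R/\epsilon)$. This bound also holds if $j\le d$, and it holds for the error vectors. Including the noise patterns multiplies it by at most three. ∎

## APPENDIX B: THE VIRTUAL NETWORK

### 1. Unexplored weights remain Gaussian

Let $B$ be the initial value of a hidden matrix $W$. At any moment, let the *history* $\mathcal H$ consist of the data, the initial input weights, all noise drawn so far, and the products $BP_V$ for all hidden matrices.

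Every lasting Hebbian step has its presynaptic factor in $V$. Therefore

$$
WP_V^\perp=BP_V^\perp. \tag{B1}
$$

The rule retains a transmission $Wa$ through a hidden matrix only for $a\in V$. By induction, all retained patterns and all matrices $WP_V$ are functions of $\mathcal H$.

**Lemma 2.** *Given $\mathcal H$, the blocks $BP_V^\perp$ of the different hidden matrices are independent. Each is distributed as $B'P_V^\perp$, where $B'$ is a fresh matrix with independent $\mathcal N(0,1/m)$ entries.*

*Proof.* This holds at the start, and drawing independent noise preserves it. When a vector $v\perp V$ is appended, it is a function of the previous history. By rotational invariance, $Bv$ and $BP^\perp_{V+\mathbb Rv}$ are conditionally independent. Revealing the first therefore leaves the distribution of the second unchanged. ∎

### 2. Virtual weights

Define

$$
\widetilde W=W-P_UWP_V^\perp. \tag{B2}
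$$

Then

$$
\widetilde Wr=Wr\quad(r\in V),\qquad \widetilde W^{\mathsf T}\delta=P_VW^{\mathsf T}\delta\quad(\delta\in U). \tag{B3}
$$

The last expression is Eq. (6). Since patterns are stored before use, every forward and backward product of the rule is a product with $\widetilde W$ or its transpose. We track how $\widetilde W$ changes.

*Storing a rate pattern.* Appending $v$ reduces the subtracted term in Eq. (B2) by $(P_UWv)\otimes v$. Equation (4) subtracts the same matrix from $W$. Thus $\widetilde W$ is unchanged.

*Storing an error pattern.* Appending $u$ subtracts $u\otimes P_V^\perp B^{\mathsf T}u$ from $\widetilde W$, by Eq. (B1). Storing $\zeta$ changes nothing, and Eq. (5) adds $u\otimes P_V^\perp\zeta$. With $V$ denoting the list before the operation, the net change is

$$
u\otimes P_V^\perp(\zeta-B^{\mathsf T}u). \tag{B4}
$$

*Learning.* The update (3) has presynaptic factors in $V$, so it changes $W$ and $\widetilde W$ equally.

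Between operations, we can therefore write

$$
\widetilde W=A+\Delta. \tag{B5}
$$

Here, $\Delta$ is the sum of the updates (3) so far. The matrix $A$ starts at $B$ and changes only by Eq. (B4).

### 3. Proof of Theorem 1(a)

The virtual initialization consists of the final matrices $A$, the initial $W^1$, and the initially drawn readout.

We first check its distribution. Consider the storage of an error pattern, at the moment when $u$ is known and the noise has not been drawn. Let $U$ and $V$ be the lists before the operation. By Eqs. (B1), (B2), and (B5),

$$
A=AP_V+u\otimes P_V^\perp B^{\mathsf T}u+P^\perp_{U+\mathbb Ru}BP_V^\perp. \tag{B6}
$$

The first term is a function of $\mathcal H$. By Lemma 2, the other two are conditionally independent of each other and of the other matrices. Because $\|u\|=1$, the vector $P_V^\perp B^{\mathsf T}u$ has the same conditional distribution as $P_V^\perp\zeta$.

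Equation (B4) thus replaces one independent term by an independent copy. If two matrices enter the layer, they have different presynaptic layers, and both replacements can be made at this moment. The joint conditional distribution of all matrices $A$ given $\mathcal H$ is unchanged. There are $nTL$ such operations, each making these replacements or doing nothing. Since $\mathcal H$ contains the initial input and readout weights, the virtual initialization is Gaussian.

We next check that the final $A$ is valid for the whole run. The change (B4) annihilates the current $V$, and its transpose annihilates the current $U$. The lists only grow. All products $Ar$ and $A^{\mathsf T}\delta$ used earlier therefore keep their values.

By Eqs. (B3) and (B5), the rule evaluates Eqs. (1)–(3) with the weights $A+\Delta$, where $A$ is final. The only deviations are the replacements of size at most $\epsilon$ during storage.

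Finally, Eqs. (4) and (5) do not change $Wr$ for any previously stored $r$. For $\epsilon=0$, an unperturbed trial therefore reproduces the stored rates. ∎

This proof uses only that the patterns offered for storage are functions of $\mathcal H$. It continues to apply if the rule stops at a time determined by $\mathcal H$.

### 4. Proof of Theorem 1(c)

We have $W-\widetilde W=P_UBP_V^\perp$. Given $\mathcal H$, the virtual weights depend only on the blocks $P_U^\perp BP_V^\perp$. By Lemma 2, these are independent of $P_UBP_V^\perp$, and hence so is $\tilde r$. For each of the at most $K$ entries $u$ of $U$, the overlap $\langle u,BP_V^\perp\tilde r\rangle$ is centered with variance $\|P_V^\perp\tilde r\|^2/m$. Summing gives the claim. ∎

## APPENDIX C: NOISY AND LIMITED FEEDBACK

### 1. Proof of Theorem 2

Stop the rule when it leaves the bounds. Put

$$
\omega=\frac{c_1\epsilon}{K^{3/2}R^2},\qquad\theta=3\sqrt K\,\omega,\qquad\nu=\frac{\omega\epsilon^2}{14\sqrt K},
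$$

with a small universal $c_1$. By Eqs. (9) and (A1), every measured overlap and output error is within $\nu$ of its true value if $c$ is small enough. Transmissions do not use the reward and remain exact.

Outside an event of probability $CLKe^{-cm}$, all $\|B\|\le3$, and all noise patterns satisfy $\|\zeta\|\le2$ and $\|P_V^\perp\zeta\|\ge1/2$. The estimates below assume this. In particular, no noise pattern is rejected, and $\|W\|\le R+3$ between operations.

*The lists stay nearly orthonormal.* We show by induction that each list entry $v$ is within $\omega$ of the vector $v^\circ$ obtained by exact orthonormalization of the list.

The hypothesis gives $\|\sum_vv\otimes v-P_V\|\le\theta$. A computed projection of $a$ therefore differs from $P_Va$ by a vector in $V$ of norm at most $\theta\|P_Va\|+2\sqrt K\nu$. After two subtractions, the computed residual differs from $P_V^\perp a$ by a vector in $V$ of norm at most

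$$
\beta=\theta^2R+3\sqrt K\nu .
$$

If the pattern is accepted, its measured squared norm exceeds $\epsilon^2$. Hence $\|P_Vv\|\le\beta/\epsilon$ and $\big|\|v\|^2-1\big|\le\nu/\epsilon^2$. It follows that

$$
\|v-v^\circ\|\le\frac{2\beta}\epsilon+\frac\nu{\epsilon^2}\le\frac{18KR\omega^2}\epsilon+\frac{7\sqrt K\nu}{\epsilon^2}\le\omega .
$$

A rejected pattern is moved into $V$ by at most $\sqrt{\epsilon^2+\nu}\le2\epsilon$. The same argument applies to $U$.

*The virtual initialization stays Gaussian.* Include the reward noise in $\mathcal H$. Define $\widetilde W$ by Eq. (B2) with the exact spans, and define $A$ by Eq. (B4) with $u^\circ$ in place of $u$. Equation (B5) becomes

$$
\widetilde W=A+\Delta+\mathcal E,
$$

where $\mathcal E$ sums the differences between the computed and the exact terms in Eqs. (4) and (5). The matrix $\mathcal E$ is a function of $\mathcal H$ and vanishes on $V^\perp$. Lemma 2 and Appendix B 3 therefore apply unchanged.

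*The errors are small.* By the bounds above, each difference contributing to $\mathcal E$ has norm at most $CR\theta$. There are at most $2K$ per matrix, so $\|\mathcal E\|\le Cc_1\epsilon/R$.

Stored patterns have norm at most $2R$. A forward product thus differs from the product with $A+\Delta$ by at most $2R\|\mathcal E\|$. A backward product has an additional error of at most $2R^2\theta+2\sqrt K\nu$. For small $c_1$, the errors in $y$, $g$, and $e$ are all at most $\epsilon$. Those in $r$ and $\delta$ are at most $2\epsilon$. The second subtraction changes the number of trials by a bounded factor. ∎

### 2. Proof of Theorem 3

Again stop the rule when it leaves the bounds. For the current bin, define

$$
\bar g^L=\sum_ke_kw_k,\qquad\bar\delta^l=\phi'(y^l)\odot\bar g^l,\qquad\bar g^l=P_V(W^{l+1})^{\mathsf T}\bar\delta^{l+1},
$$

with the noise-free output errors. These vectors are functions of $\mathcal H$. Once layer $l$ has been reached, storage operations further down do not change $\bar g^l$.

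Consider the *ideal process* in which the derivative in Eq. (10) is replaced by $\langle\bar g^l,v\rangle$.

*The ideal process is backpropagation.* Include the reward noise in $\mathcal H$. Appendix B then applies and gives a Gaussian virtual initialization.

With probability at least $1-p$, all of the at most $nTL$ noise vectors have norm at most $\nu'$. Then $\|g^l-\bar g^l\|\le\nu'$ for $l<L$, and $\|g^L-\bar g^L\|\le R\nu'$. Hence $\|\delta^l-\bar\delta^l\|\le R\nu'+\epsilon$. By Eq. (B3),

$$
\|g^l-(\widetilde W^{l+1})^{\mathsf T}\delta^{l+1}\|\le\nu'+R(R\nu'+\epsilon).
$$

This gives the stated accuracy.

*The actual derivative is close to the ideal one.* A perturbation propagates as $\tau^l=v$ and $\tau^{j+1}=\phi'(y^{j+1})\odot W^{j+1}\tau^j$. The actual derivative is $\langle\bar g^L,\tau^L\rangle$. By Eq. (B1),

$$
\langle\bar g^{j+1},\tau^{j+1}\rangle=\langle\bar g^j,\tau^j\rangle+\langle\bar\delta^{j+1},B^{j+1}P_V^\perp\tau^j\rangle .
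$$

The difference between the actual and the ideal derivative is thus

$$
D=\sum_{j=l}^{L-1}\langle\bar\delta^{j+1},B^{j+1}P_V^\perp\tau^j\rangle. \tag{C1}
$$

We evaluate $D$ in the ideal process, given $\mathcal H$. The vector $\tau^j$ depends only on matrices below $W^{j+1}$. By Lemma 2, the terms are martingale differences, with variances at most $\|\bar\delta^{j+1}\|^2\,\mathbb E\|\tau^j\|^2/m$. The same lemma gives

$$
\mathbb E\|\tau^{j+1}\|^2\le\mathbb E\big[R^2\|P_V\tau^j\|^2+\|P_V^\perp\tau^j\|^2\big]\le R^2\,\mathbb E\|\tau^j\|^2 .
$$

Since $\|\bar\delta^{j+1}\|\le R^{L-j+1}$, we obtain $\mathbb ED^2\le LR^{2L}/m$.

*The two processes can be coupled.* Both are the same function of the initial weights, the private noise, and the reported derivatives. Given the weights, the private noise, and the earlier reports, the next report is Gaussian with variance $\nu^2$ in both. The means differ by $D$ for hidden layers and agree for outputs.

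There are at most $nTLK$ reports for hidden layers. By the chain rule, the relative entropy of the ideal with respect to the actual joint distribution is

$$
\sum\frac{\mathbb ED^2}{2\nu^2}\le\frac{nTKL^2R^{2L}}{2m\nu^2}.
$$

By Pinsker's inequality, the processes can be coupled to coincide except with probability $\frac{LR^L}{2\nu}\sqrt{nTK/m}$. Take the virtual initialization of the ideal process. ∎

### 3. Proof of the Corollary

Write the trained weights as the initial weights plus the updates (3). Exact backpropagation is then a fixed computation of the kind in Sec. IV. With probability tending to one, the initial weights are bounded in the norms used above, and all its vectors $g$ satisfy $(m^{-1}\sum_ig_i^4)^{1/4}\le C_0$, with $C_0$ independent of $m$.

On this event, induction over the finitely many operations shows that any computation of accuracy at most 1 has all vectors and weights bounded by some $R_0$ independent of $m$. Between operations, $WP_V=(A+\Delta+\mathcal E)P_V$ with $\|\mathcal E\|\le1$. With $K=3nT$, $R=R_0+2$, and sufficiently small tolerance and noise, the run therefore never leaves the bounds on the events of Theorems 2 and 3.

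Now compare the run, marked by hats, with exact backpropagation. All operations are Lipschitz on bounded sets, uniformly in $m$, except the product in Eq. (2). For this product, Hölder's inequality with $0\le\phi'\le1$ and $|\phi''|\le1$ gives

$$
\|\phi'(\hat y)\odot\hat g-\phi'(y)\odot g\|\le\|\hat g-g\|+C_0\|\hat y-y\|^{1/2}.
$$

By induction, the largest deviation tends to zero with the accuracy, uniformly in $m$. Choose $p=\rho/2$, then the tolerance and the noise level, and finally $m$ large. ∎

### 4. Proof of Proposition 2

Condition on the data, the private noise, all weights other than $W^2$, and the products $W^2r^1_1,\dots,W^2r^1_T$. This determines $\delta^2_t$ and the $2^q$ patterns that the first layer would compute for the possible messages.

Conditionally, $P^\perp g^1_t$ is distributed as $\|\delta^2_t\|P^\perp\gamma$, with $\gamma$ standard Gaussian. Its overlap with each candidate pattern is centered Gaussian with variance at most $\|\delta^2_t\|^2/m$. A union bound over the candidates gives Eq. (11). The second claim holds because $P^\perp$ has rank at least $m-T$. ∎
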